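# Consistency of Generalized Maximum Spacing Estimates for Stationary Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized maximum spacing (GMSP) estimates maximize an average of a concave function Ψ of normalized spacings. We use them to estimate the marginal distribution of a real stationary ergodic sequence without ties. The function Ψ is increasing, strictly concave and sublinear, and the spacings may have any order $o(n)$.

Suppose that the singular part of the conditional law of an observation, given the remote past, vanishes in the limit. This covers sequences with conditional densities and β-mixing sequences with any mixing rate. Under an integrability condition, which is void when Ψ is bounded below, the estimates are strongly $L^1$ consistent in every family with a one-sided compactness property. All families of mixtures of a bounded number of unimodal densities have this property. For a fixed order, consistency in all families with the property is equivalent to a strong law for the criterion at the true distribution.

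For logarithmic Ψ, the condition on the remote past can be dropped in families satisfying conditions of Wald–Bahadur type. For every other Ψ it cannot be dropped, even in a family of two distributions.

*Key words and phrases:* Spacings, Consistency, Maximum spacing method, Ergodic sequence, Absolute regularity, Unimodal mixture

*AMS subject classification:* 62G20, 62M09, 60F15

## 1 Introduction

The maximum spacing (MSP) method of Cheng and Amin (1983) and Ranneby (1984) replaces the density values in the likelihood by the probabilities of the gaps between observations. It therefore remains usable when the likelihood is unbounded. The GMSP methods put another concave function Ψ in place of the logarithm; see Ghosh and Jammalamadaka (2001).

For independent observations, general consistency theorems for the MSP method are due to Shao and Hahn (1999) and Shao (2001). Ekström (2001) treated GMSP-estimates under conditions modelled on those of Bahadur (1971), and in unimodal families. With simple spacings, his Ψ is the logarithm or is bounded below. With spacings of order $o(n/\log n)$, it is the logarithm. Growing orders were studied further by Ekström (2006) and by Ekström, Mirakhmedov and Jammalamadaka (2020), and multivariate observations by Kuljus and Ranneby (2015).

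The results for dependent observations that we know of concern particular structures. Kuljus and Ranneby (2012) prove consistency of the MSP method for Markov and semi-Markov chains in continuous time, and discuss $m$-dependent sequences. Kuljus and Ranneby (2025) prove it for the marginal parameters of hidden Markov models. In a related direction, Fiedler, Gnewuch and Weiß (2024) obtain Poissonian pair correlations for certain random walks on the torus. The difficulty is that a spacing joins two observations that are usually far apart in time, so the criterion is not an ergodic average.

The present paper treats general univariate stationary ergodic sequences without ties. Section 2 shows that a qualitative condition on the remote past makes the spacings behave, almost surely, like those of an independent sample. Together with conditions on small spacings and on the family, this gives a consistency theorem that contains Theorems 3, 5 and 7 of Ekström (2001) and has a converse. Section 3 shows that the logarithm is the only Ψ for which the condition on the remote past can be omitted, in families satisfying conditions of Wald–Bahadur type. The proofs are in section 4.

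## 2 Consistency results for GMSP-estimates under a condition on the remote past

Let $\mathcal P$ be a family of probability measures on $R$ with Lebesgue densities $f_P$ and distribution functions $F_P$. Write $f_0$ and $F_0$ for those of the true measure $P_0\in\mathcal P$.

**Assumption $B_1$:** The sequence $(\xi_i)_{i\in\mathbb Z}$ is stationary and ergodic with marginal law $P_0$, and $\Pr(\xi_i=\xi_k)=0$ for $i\ne k$.

**Assumption $B_2$:** The function $\Psi:(0,\infty)\to R$ is increasing and strictly concave, and $\Psi(t)/t\to0$ as $t\to\infty$.

We put $\Psi(0)=\Psi(0+)\ge-\infty$ and $\Psi^-=\max(-\Psi,0)$. Let $\xi_{(1)}<\dots<\xi_{(n)}$ be the ordered values of $\xi_1,\dots,\xi_n$, with $\xi_{(0)}=-\infty$ and $\xi_{(n+1)}=\infty$. For an order $m=m_n$, let $I_j=(\xi_{(j)},\xi_{(j+m)})$ and

$$S_n(P)=\operatorname{Av}\Psi(y_j(P)),\qquad y_j(P)=\frac{n+1}{m}P(I_j),\qquad \operatorname{Av}a_j=\frac1{n+1}\sum_{j=0}^{n+1-m}a_j .$$

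A sequence $\hat P_n\in\mathcal P$ is called an *asymptotic GMSP-estimate* if

$$\liminf_{n\to\infty}\big(S_n(\hat P_n)-S_n(P_0)\big)\ge0\quad\text{a.s.}\tag{1}$$

This includes all maximizers of $S_n$, and the asymptotic estimates of Ekström (2001).

Let $U_i=F_0(\xi_i)$ and $\mathcal F_i=\sigma(\xi_k:k\le i)$. For a lag $L\ge1$, let $\pi_i$ be the conditional law of $U_i$ given $\mathcal F_{i-L}$. Let $p_i(u)$ be the density of its absolutely continuous part, chosen as a single jointly measurable function of $u$ and $(\xi_{i-L},\xi_{i-L-1},\dots)$. Let $p_i^*$ be the nonincreasing rearrangement of $p_i$ on $(0,1)$. The expected singular mass of $\pi_i$ is

$$s_L=1-E\int_0^1p_0(u)\,du .$$

**Assumption $B_3$:** $s_L\to0$ as $L\to\infty$.

**Assumption $B_4$:** Either Ψ is bounded below, or there is a lag $L$ with $s_L=0$ such that

$$E\int_0^1\Psi^-(u)p_0^*(u)\,du<\infty\qquad\text{and}\qquad E\Psi^-(|U_0-U_l|)<\infty\quad(0<l<L).$$

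*Examples.*

(a) For independent observations $p_0\equiv1$. Thus $B_3$ holds, and $B_4$ reduces to $\int_0^1\Psi^-(u)du<\infty$.

(b) The singular mass of $\pi_0$ is at most its total variation distance from the uniform law. Hence $s_L$ is at most the β-mixing coefficient at lag $L$, and every β-mixing sequence satisfies $B_3$.

(c) If $\xi_0$ has a conditional density given $\mathcal F_{-1}$, then $s_L=0$ for all $L$. No mixing is needed. Jensen's inequality gives

$$\int_0^1\log(1/u)\,p_0^*(u)\,du\le2\int_0^1p_0\log p_0\,du+2\log2 .$$

So $B_4$ holds for $\Psi=\log$ whenever the mutual information between $\xi_0$ and its past is finite. This is the case for every ergodic Gaussian sequence with positive prediction variance, including those with long memory.

(d) Suppose that the observations are drawn independently from finitely many densities, selected by a hidden stationary ergodic sequence. Then $s_1=0$ and $p_0$ is bounded by a constant. So $B_3$ holds, and $B_4$ holds whenever $\int_0^1\Psi^-(u)du<\infty$.

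Two limit theorems come first. Put $y_j=y_j(P_0)$, $x_0=\xi_{(1)}$, and $x_j=\xi_{(j)}$ for $j\ge1$. Call a sequence of pairs $(n,m)$ *admissible* if $n\to\infty$, $m/n\to0$ and $m\to m_*\in\{1,2,\dots,\infty\}$. Let $Z$ be the mean of $m_*$ independent standard exponential variables, with $Z=1$ if $m_*=\infty$.

**Theorem 1** *Under $B_1$ and $B_3$, the following holds with probability one. Along every admissible sequence, the measures $\operatorname{Av}\delta_{(x_j,y_j)}$ converge weakly to the law of $(X,Z)$, where $X$ has law $P_0$ and is independent of $Z$.*

**Theorem 2** *Under $B_1$–$B_4$, with probability one, along every admissible sequence,*

$$S_n(P_0)\to E\Psi(Z)>-\infty.\tag{2}$$

Our condition on the family is a one-sided form of compactness.

**Assumption $B_5$:** Every sequence of densities from $\mathcal P$ has a subsequence $(f_k)$ for which there is a function $\gamma\ge0$, $\int\gamma\le1$, with the following property. For each $\varepsilon>0$, some finite union of intervals $G$ satisfies

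$$P_0(G^c)<\varepsilon\qquad\text{and}\qquad\limsup_{k\to\infty}\int_G(f_k-\gamma)^+dx<\varepsilon .$$

**Theorem 3** *Suppose that $B_1$–$B_3$ hold and that $m_n/n\to0$ a.s. In (a) and (b) the orders may depend on the data.*

*(a) Under $B_4$ and $B_5$, every asymptotic GMSP-estimate satisfies*

$$\int_R|f_{\hat P_n}(x)-f_0(x)|\,dx\to0\quad\text{a.s.}\tag{3}$$

*(b) If $B_4$ holds and $m_n\to\infty$ a.s., then every asymptotic GMSP-estimate satisfies $\sup_x|F_{\hat P_n}(x)-F_0(x)|\to0$ a.s., whatever the family $\mathcal P\ni P_0$.*

*(c) Let the orders be nonrandom, with $m_n\to m_*\le\infty$. Then (3) holds for all asymptotic GMSP-estimates, in all families $\mathcal P\ni P_0$ satisfying $B_5$, if and only if (2) holds a.s.*

For comparison we recall the conditions on the family in Ekström (2001). Let $d$ metrize vague convergence of subprobability measures, and let $\overline{\mathcal P}$ be the closure of $\mathcal P$, which is compact. For $Q\in\overline{\mathcal P}$ put

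$$g_Q(x,r)=\sup\{f_P(x):P\in\mathcal P,\ d(P,Q)<r\},\qquad\gamma_Q(x)=\lim_{r\downarrow0}g_Q(x,r).$$

**$A_3$:** For all $Q\in\overline{\mathcal P}$, the functions $g_Q(\cdot,r)$ are measurable and $\int\gamma_Q\le1$.

**$A_4$:** For $Q\in\overline{\mathcal P}\setminus\mathcal P$, the function $\gamma_Q$ is not a.e. equal to $f_0$.

**$A_5$:** For all $Q\in\overline{\mathcal P}$, $\ \lim_{M\to\infty}\lim_{r\downarrow0}P_0\big(\overline{\{g_Q(\cdot,r)\ge M\}}\big)=0$.

**Theorem 4** *Assumption $B_5$ holds in each of the following cases:*

*(a) $A_3$ and $A_5$ hold;*

*(b) $\mathcal P$ is totally bounded in $L^1$;*

*(c) for some $K$, every density in $\mathcal P$ is a mixture of at most $K$ unimodal densities.*

Thus Theorem 3 goes beyond Ekström's theorems even for independent observations. His right-continuity condition on $f_0$ and the identifiability condition $A_4$ are not needed, and all orders $o(n)$ are allowed. The requirement that Ψ be the logarithm or bounded below is replaced by $\int_0^1\Psi^-(u)du<\infty$. By Theorem 3(c), this last condition is also necessary when simple spacings are used.

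## 3 Consistency results for GMSP-estimates without a condition on the remote past

Without $B_3$, the law of the normalized spacings may differ between parts of the line. For $\Psi=\log$ this need not matter, since $S_n(P)-S_n(P_0)$ involves only the ratios $P(I_j)/P_0(I_j)$. With the convention $0/0=0$, define

$$H(x)=\sup\{P(I)/P_0(I):\ P\in\mathcal P,\ I\text{ an open interval containing }x\}.$$

This function is lower semicontinuous and at least 1. The next assumption is an interval version of the domination conditions of Wald (1949) and Bahadur (1971).

**Assumption $B_6$:** $\int\log H\,dP_0<\infty$.

It holds, for instance, if the densities have an integrable envelope $g$. In that case the maximal inequality on the line gives $P_0(H>M)\le2M^{-1}\int g$.

**Theorem 5** *Let $\Psi=\log$ and $m_n/n\to0$ a.s. Under $B_1$, $A_3$, $A_4$ and $B_6$, every asymptotic GMSP-estimate satisfies (3).*

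Up to affine changes, no other Ψ satisfying $B_2$ has this property. Let $\mathcal T$ be the group of invertible transformations of $[0,1)$ that preserve Lebesgue measure. Give it the weak topology, which is the topology of convergence in measure.

**Theorem 6** *Let Ψ satisfy $B_2$ and not be of the form $c_1\log t+c_2$. Let $P_0$ be uniform on $[0,1)$, and let $P_\theta$ have density $1+\theta$ on $[0,\frac12)$ and $1-\theta$ on $[\frac12,1)$. There is a $\theta\in(0,1)$ with the following property. For any nonrandom orders $m_n=o(n)$, and all $T$ in a dense $G_\delta$ subset of $\mathcal T$, the sequence $\xi_i=T^i\xi_0$, $\xi_0\sim P_0$, satisfies $B_1$ and*

$$\limsup_{n\to\infty}\Pr\big(S_n(P_\theta)>S_n(P_0)\big)=1 .$$

The family $\{P_0,P_\theta\}$ satisfies $A_3$–$A_5$, $B_5$ and $B_6$. Nevertheless, the maximizer of $S_n$ over this family is not even consistent in probability.

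## 4 Proofs

Let $U_{(j)}=F_0(\xi_{(j)})$. Almost surely, $\xi_i=F_0^{-1}(U_i)$ for all $i$, and the $U_i$ are distinct points of $(0,1)$. The ergodic theorem and the Glivenko–Cantelli argument give

$$\max_j|U_{(j)}-j/(n+1)|\to0\quad\text{a.s.}\tag{4}$$

In particular $\max_jP_0(I_j)\to0$ when $m=o(n)$. Any point belongs to at most $m$ of the intervals $I_j$, and to at most $m+1$ of their closures. Hence $\operatorname{Av}y_j(P)\le1$.

Suppose that $w_j\ge0$, $\operatorname{Av}w_j\le1$, and $\operatorname{Av}\delta_{w_j}$ converges weakly to the law of $W$. Then $EW\le1$. By uniform integrability, $\operatorname{Av}g(w_j)\to Eg(W)$ for every continuous $g$ on $[0,\infty)$ with $g(t)=o(t)$ at infinity. Taking $g=\max(\Psi,-c)$ and letting $c\to\infty$, we obtain

$$\limsup\operatorname{Av}\Psi(w_j)\le E\Psi(W).\tag{5}$$

### 4.1 Proofs of the results in section 2

We begin by counting observations in short windows. The next lemma combines the martingale approach to Poisson limits (Brown (1978)) with the differential equation method (Wormald (1995)). Integrating over the position of the window makes the increments small enough for an almost sure result.

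For $t>0$, put $h=t/(n+1)$ and

$$N_k(x)=\#\{1\le i\le k:\ x<U_i\le x+h\},$$

so that $N_k=0$ for $k\le0$.

**Lemma 1** *Assume $B_1$ and $B_3$. For $t>0$, $z\in(0,1)$ and a compact interval $A\subset(0,1)$ of length $|A|$,*

$$\int_Az^{N_n(x)}dx\to|A|e^{-(1-z)t}\quad\text{a.s.}$$

*Proof.* Put $\lambda=(1-z)h$ and

$$\Gamma_k=\int_Az^{N_k(x)}dx,\qquad\phi_k(u)=\frac1h\int_{A\cap[u-h,u)}z^{N_k(x)}dx .$$

The function $\phi_k$ is $\mathcal F_k$-measurable, takes values in $[0,1]$, and is nonincreasing in $k$. For large $n$ we have $\int_0^1\phi_k=\Gamma_k$. Moreover, for $k\ge1$,

$$\Gamma_k-\Gamma_{k-1}=-\lambda\phi_{k-1}(U_k).$$

Let $R_k=\sum_{i=1}^k(\phi_{i-1}(U_i)-\Gamma_{i-1})$. We claim that

$$\max_{k\le n}|R_k|=o(n)\quad\text{a.s.}\tag{6}$$

Fix a lag $L$ and put $\bar p(u)=Ep_0(u)$. Since $E\pi_0$ is the uniform law, $\bar p\le1$ a.e. and $\int(1-\bar p)=s_L$. Write the $i$th term of $R_k$ as

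$$\begin{aligned}
&\big[\phi_{i-1}(U_i)-\phi_{i-L}(U_i)\big]+\Big[\phi_{i-L}(U_i)-\int\phi_{i-L}\,d\pi_i\Big]+\Big[\int\phi_{i-L}\,d\pi_i-\int\phi_{i-L}\,p_i\Big]\\
&\qquad+\int\phi_{i-L}\,(p_i-\bar p)+\Big[\int\phi_{i-L}\,\bar p-\Gamma_{i-1}\Big].
\end{aligned}$$

The first term is bounded by 1 in absolute value, and vanishes unless $|U_i-U_{i-l}|\le h$ for some $0<l<L$. Apply the ergodic theorem with a fixed $\delta$ in place of $h$, and let $\delta\downarrow0$. As there are no ties, the number of such $i\le n$ is $o(n)$ a.s.

Along each residue class modulo $L$, the second terms are martingale differences bounded by 1. By the Azuma–Hoeffding inequality, the probability that some partial sum along some class exceeds $\varepsilon n$ in absolute value is at most $2ne^{-\varepsilon^2n/2}$. By the Borel–Cantelli lemma, these terms contribute $o(n)$ a.s., uniformly in $k\le n$.

The third term lies between 0 and $1-\int p_i$, and the averages of this bound tend to $s_L$ a.s. The fifth term is at most $s_L+Lh$ in absolute value.

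For the fourth term, sum by parts for each fixed $u$, using the monotonicity of $\phi_{i-L}(u)$ in $i$. This bounds all the partial sums by $n\int_0^1M_n(u)du$, where

$$M_n(u)=\frac1n\max_{k\le n}\Big|\sum_{i=1}^k\big(p_i(u)-\bar p(u)\big)\Big|\le\frac1n\sum_{i=1}^np_i(u)+\bar p(u).$$

By the ergodic theorem and Fubini's theorem, almost surely $M_n\to0$ a.e. and the right side tends to $2\bar p$ a.e. The integral of the right side tends to $2\int\bar p$, again by the ergodic theorem. The generalized dominated convergence theorem gives $\int M_n\to0$ a.s.

Thus $\limsup n^{-1}\max_{k\le n}|R_k|\le2s_L$ a.s. for every $L$, and (6) follows from $B_3$.

Finally, the differences $e_k=\Gamma_k-|A|(1-\lambda)^k$ satisfy $e_k=-\lambda\sum_{i=0}^{k-1}e_i-\lambda R_k$. Since $n\lambda\le t$, the discrete Gronwall inequality gives $|e_n|\le e^t\lambda\max_{k\le n}|R_k|\to0$. □

*Proof of Theorem 1.* Work on the event where (4) holds and Lemma 1 holds for all rational $t$, $z$ and endpoints of $A$. This event does not depend on the orders. By the continuity theorem for generating functions, the law of $N_n(x)$, with $x$ uniform on $A$, tends to that of a Poisson variable $\Pi_t$ with mean $t$. By approximation this also holds for $A=[0,1]$.

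We pass from counts to spacings by a finite sample form of the Palm–Khinchin relations. Let $W_j=[U_{(j)},U_{(j+m)}-h)$, which may be empty. Its length is $\frac m{n+1}(y_j-t/m)^+$. Suppose that $0\le x<1-h$ and that $i$ of the points $U_1,\dots,U_n$ lie in $[0,x]$. Then $x\in W_j$ if and only if $i+N_n(x)-m<j\le i$. Therefore

$$\sum_j1_{W_j}(x)\le(m-N_n(x))^+,\quad\text{with equality if }m\le i\le n+1-m.\tag{7}$$

Suppose first that $m=m_*<\infty$. By (4), equality holds in (7) throughout $A$ for large $n$. Integrate over $A$. The indices for which $[U_{(j)},U_{(j+m)}]$ contains an endpoint of $A$ contribute $o(1)$, so

$$\operatorname{Av}1_A(U_{(j)})(y_j-t/m)^+\to\frac{|A|}mE(m-\Pi_t)^+=|A|\,E(Z-t/m)^+ .$$

The equality follows from the lack of memory of the Poisson process. Both sides are convex functions of $v=t/m$, and the limit is differentiable, so the right derivatives converge. Hence

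$$\operatorname{Av}1_A(U_{(j)})1\{y_j>v\}\to|A|\Pr(Z>v),\qquad v>0.$$

Together with (4), this shows that the empirical law of $(U_{(j)},y_j)$ tends to the product of the uniform law and the law of $Z$. The assertion follows because $F_0^{-1}$ is continuous a.e.

Now let $m\to\infty$. Use the inequality in (7) with a window of length $m/(n+1)$, and denote its count by $\tilde N(x)$. For fixed rational $t$, this window contains $k=\lfloor m/t\rfloor$ consecutive windows of length $h$. Thus

$$(m-\tilde N(x))^+\le t+\sum_{i=0}^{k-1}\big(t-N_n(x+ih)\big)^+ .$$

Integration over $0\le x<1-m/(n+1)$ gives

$$\operatorname{Av}(y_j-1)^+\le\frac tm+\frac1t\int_0^1(t-N_n(x))^+dx\to\frac{E(t-\Pi_t)^+}t\le t^{-1/2}.$$

Since $t$ is arbitrary, the left side tends to 0. Also $1\ge\operatorname{Av}y_j\ge U_{(n+1-m)}-U_{(m)}\to1$. Hence $\operatorname{Av}|y_j-1|\to0$, and (4) completes the proof. □

*Proof of Theorem 2.* For $c\ge0$ put $\varphi_c=(\Psi+c)^-$. This function is convex and nonincreasing, and $\Psi=\max(\Psi,-c)-\varphi_c$. By Theorem 1 and the argument for (5), it suffices to prove that

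$$\lim_{c\to\infty}\limsup_{n\to\infty}\max_{m\le n}\operatorname{Av}\varphi_c(y_j)=0\quad\text{a.s.}\tag{8}$$

This is trivial if Ψ is bounded below. Otherwise take $L$ from $B_4$.

Each $y_j$ is a mean of $m$ normalized simple spacings. By convexity, the maximum in (8) is attained at $m=1$. Assign each simple spacing to its most recently observed endpoint. Each $U_k$ receives at most two spacings, and their lengths are at least the distance from $U_k$ to $\{0,1,U_1,\dots,U_{k-1}\}$. Put

$$V_k=2k\operatorname{dist}\big(U_k,\{0,1\}\cup\{U_i:1\le i\le k-L\}\big),\qquad X_k=\varphi_c(V_k/2).$$

Since $\varphi_c$ is nonincreasing,

$$\operatorname{Av}\varphi_c(y_j)\le\frac2n\sum_{k=1}^nX_k+\frac2n\sum_{k=1}^n\sum_{0<l<L}\varphi_c(|U_k-U_{k-l}|).\tag{9}$$

The last term converges a.s. to $2\sum_{0<l<L}E\varphi_c(|U_0-U_l|)$. By $B_4$, this tends to 0 as $c\to\infty$.

The event $V_k<v$ says that $U_k$ falls in a set of measure at most $v$ that is determined by $\mathcal F_{k-L}$. Since $s_L=0$,

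$$\Pr(V_k<v\mid\mathcal F_{k-L})\le\int_0^{\min(v,1)}p_k^*(u)\,du .$$

As $\varphi_c$ and $p_k^*$ are nonincreasing, it follows that

$$E(X_k\mid\mathcal F_{k-L})\le\int_0^1\varphi_c(u/2)p_k^*(u)\,du\le2\int_0^1\varphi_c(u)p_k^*(u)\,du .$$

It also follows that every $X_k$ is stochastically dominated by the integrable variable $\varphi_c(V/2)$, where $V$ has density $Ep_0^*$.

Kolmogorov's truncation argument therefore applies. With $X_k'=\min(X_k,k)$, we have $X_k'=X_k$ eventually a.s., and $\sum k^{-2}E(X_k')^2<\infty$. The martingale strong law, used on each residue class modulo $L$, gives

$$\frac1n\sum_{k=1}^n\big(X_k'-E(X_k'\mid\mathcal F_{k-L})\big)\to0\quad\text{a.s.}$$

By the ergodic theorem,

$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^nX_k\le2E\int_0^1\varphi_c(u)p_0^*(u)\,du\quad\text{a.s.}$$

The right side tends to 0 as $c\to\infty$, by $B_4$ and dominated convergence. Thus (9) implies (8). □

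*Proof of Theorem 3.* We first prove (a), (b) and the sufficiency in (c). Fix an outcome outside the exceptional null sets. Every subsequence of sample sizes contains an admissible one. Along it, (1) and (2) give

$$\liminf S_n(\hat P_n)\ge E\Psi(Z)>-\infty .$$

It suffices to find a further subsequence along which the asserted convergence holds. Write $\hat f=f_{\hat P_n}$ and $\hat y_j=y_j(\hat P_n)$.

The measures $\operatorname{Av}\delta_{(x_j,y_j,\hat y_j)}$ are tight. We may therefore assume that they converge to the law of a triple $(X,Z,Y)$, with $(X,Z)$ as in Theorem 1. By (5),

$$EY\le1,\qquad E\Psi(Y)\ge E\Psi(Z).\tag{10}$$

Let $G$ be a finite union of intervals. Only $O(m)=o(n)$ indices have $x_j\in G$ and $I_j\not\subset G$. Hence $\hat P_n(G)\ge\operatorname{Av}1_G(x_j)\min(\hat y_j,M)-o(1)$ for every $M$. It follows that

$$\liminf\hat P_n(G)\ge E[Y1_G(X)].\tag{11}$$

In case (b) we have $Z=1$. Then (10), $B_2$ and Jensen's inequality force $Y=1$ a.s. Applying (11) to half-lines and their complements gives $F_{\hat P_n}\to F_0$ pointwise. The convergence is uniform since $F_0$ is continuous. This proves (b).

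Now assume $B_5$, and pass to the subsequence and the function γ that it provides. Put $q=\gamma/f_0$ on $\{f_0>0\}$ and $q=0$ elsewhere, so that $Eq(X)\le1$. We claim that

$$Y\le q(X)Z\quad\text{a.s.}\tag{12}$$

Given $\varepsilon>0$, take $G$ from $B_5$. The measure $\gamma1\{f_0=0\}dx$ is singular with respect to $P_0$. After intersecting $G$ with another finite union of intervals, we may assume that this measure gives $G$ mass less than ε, while $P_0(G^c)<2\varepsilon$. Choose a step function $g\ge0$, with finitely many jumps, such that $\int|g-q|dP_0<\varepsilon$. Then

$$\limsup\int_G(\hat f-gf_0)^+dx\le3\varepsilon .$$

For all but $O(m)$ of the indices with $x_j\in G$, the interval $I_j$ lies in $G$ and $g=g(x_j)$ on $I_j$. For these indices,

$$(\hat y_j-g(x_j)y_j)^+\le\frac{n+1}m\int_{I_j}(\hat f-gf_0)^+dx .$$

Averaging and passing to the limit gives $E[1_G(X)\min\{1,(Y-g(X)Z)^+\}]\le3\varepsilon$. Since $Z$ is independent of $X$ and has mean 1, we obtain

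$$E\min\{1,(Y-q(X)Z)^+\}\le6\varepsilon.$$

This proves (12).

By (10), (12) and Jensen's inequality conditionally on $Z$,

$$E\Psi(Z)\le E\Psi(Y)\le E\Psi(q(X)Z)\le E\Psi\big(Z\,Eq(X)\big)\le E\Psi(Z).$$

All the terms are thus finite and equal. Since Ψ is strictly increasing and strictly concave, $q(X)=1$ and $Y=Z$ a.s. As $\int\gamma\le1$, it follows that $\gamma=f_0$ a.e. Also, (11) now reads $\liminf\hat P_n(G)\ge P_0(G)$. With $G$ as in $B_5$,

$$\frac12\int|\hat f-f_0|=\int(f_0-\hat f)^+\le P_0(G^c)+\int_G(\hat f-f_0)^++P_0(G)-\hat P_n(G).$$

The upper limit of the right side is at most $2\varepsilon$. This proves (3).

It remains to prove the necessity in (c). Suppose that (2) does not hold a.s. By Theorem 1 and (5), $\limsup S_n(P_0)\le E\Psi(Z)$ a.s. We claim that there are a number $\rho\in(0,1)$ and an event $\Omega_1$ of positive probability on which

$$\liminf S_n(P_0)<E\Psi(\rho Z+\eta)\quad\text{for every }\eta>0.\tag{13}$$

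This is clear if $E\Psi(Z)=-\infty$. Otherwise $\liminf S_n(P_0)<E\Psi(Z)$ with positive probability. For finite $m_*$, the density of $Z/2$ is at most $2^{m_*}$ times that of $Z$, so $E\Psi^-(Z/2)<\infty$. For $m_*=\infty$ this finiteness is trivial. Hence $E\Psi(\rho Z)\to E\Psi(Z)$ as $\rho\uparrow1$, which gives (13).

Choose an absolutely continuous $P_1\ne P_0$ with $P_1\ge\sqrt\rho\,P_0$, and put $\eta_l=(1-\sqrt\rho)/l$. Partition the line into $K_n$ intervals of equal $P_0$-probability. Since there are no ties, $K_n$ can be taken so large that, with probability at least $1-2^{-n}$, each of the $n+1$ simple spacings contains one of these intervals. Let $\mathcal R_n$ be the finite set of laws obtained by conditioning $P_0$ on a union of $n+1$ of the intervals.

Almost surely, for all large $n$, some $R\in\mathcal R_n$ gives each simple spacing mass $1/(n+1)$. For this $R$,

$$S_n\big((1-\eta_l)P_1+\eta_lR\big)\ge\operatorname{Av}\Psi(\rho y_j+\eta_l)\to E\Psi(\rho Z+\eta_l).$$

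By (13), for each $l$ the left side exceeds $S_n(P_0)$ infinitely often, a.s. on $\Omega_1$. Choose a nonrandom $n_l$ such that this happens for some $n\in[l,n_l]$, except on a subset of $\Omega_1$ of probability at most $2^{-l}$. Put

$$\mathcal P=\{P_0,P_1\}\cup\{(1-\eta_l)P_1+\eta_lR:\ l\ge1,\ l\le n\le n_l,\ R\in\mathcal R_n\}.$$

Apart from $P_0$, this family is an $L^1$-convergent sequence together with its limit $P_1$. So it is compact and satisfies $B_5$, and $P_0$ is an isolated point. By upper semicontinuity, $S_n$ has a maximizer in $\mathcal P$. By the Borel–Cantelli lemma, the maximizer differs from $P_0$ infinitely often, a.s. on $\Omega_1$. Hence (3) fails. □

*Proof of Theorem 4.* (a) Pass to a subsequence that converges vaguely to some $Q$, and take $\gamma=\gamma_Q$. By $A_5$ there are $M$ and $r$ such that the closure of $\{g_Q(\cdot,r)\ge M\}$ has $P_0$-measure less than ε. Its open complement contains a finite union $G$ of bounded intervals with $P_0(G^c)<\varepsilon$. On $G$ we have $f_k\le M$ for large $k$, and $\limsup f_k\le\gamma$. Dominated convergence gives $\int_G(f_k-\gamma)^+\to0$.

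(b) Take for γ the $L^1$ limit of a subsequence.

(c) Write $f_k=\sum_{i=1}^Kg_{ki}$, where $g_{ki}\ge0$ is unimodal with a mode $a_{ki}$. Pass to a subsequence with $a_{ki}\to a_i\in[-\infty,\infty]$ for every $i$. Unimodality gives $g_{ki}(x)\le1/|x-a_{ki}|$. By Helly's selection theorem, a further subsequence of $(f_k)$ converges pointwise to a function γ on $R\setminus\{a_1,\dots,a_K\}$. It is eventually uniformly bounded on each compact subset of this set.

Fatou's lemma gives $\int\gamma\le1$. Take for $G$ a finite union of compact intervals that avoids the $a_i$ and has $P_0(G^c)<\varepsilon$, and apply dominated convergence. □

### 4.2 Proofs of the results in section 3

*Proof of Theorem 5.* We follow the covering argument of Wald (1949), with ratios of interval probabilities in place of density ratios.

The set $C_M=\{H\le M\}$ is closed, and $P_0(C_M)\to1$ as $M\to\infty$. Since the measures have no atoms, for all $P\in\mathcal P$,

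$$P(I)\le MP_0(I)\quad\text{for every interval }I\text{ whose closure meets }C_M.\tag{14}$$

By differentiation, $f_P\le Mf_0$ a.e. on $C_M$.

Fix $Q\in\overline{\mathcal P}\setminus\{P_0\}$. Let $H_r(x)$ be the supremum of $P(I)/P_0(I)$ over all $P\in\mathcal P$ with $d(P,Q)<r$ and all open intervals $I\ni x$ with $0<P_0(I)<r$. This function is lower semicontinuous and at most $H$, and it decreases as $r\downarrow0$. We show that

$$\lim_{r\downarrow0}H_r\le\gamma_Q/f_0\qquad P_0\text{-a.e.}\tag{15}$$

For $\rho>0$, let $w=\min(g_Q(\cdot,\rho)/f_0,M)$ on $C_M\cap\{f_0>0\}$, and $w=M$ elsewhere. If an open interval $I$ meets $C_M$, each component of $I\setminus C_M$ has an endpoint in $C_M$. So (14) and the density bound give $P(I)\le\int_Iw\,dP_0$ whenever $d(P,Q)<\rho$. Lebesgue's differentiation theorem, applied to $w\circ F_0^{-1}$, yields $\lim_{r\downarrow0}H_r\le w$ at $P_0$-almost every point of $C_M$. Letting $\rho\downarrow0$ and $M\to\infty$ along sequences proves (15).

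By $A_3$, $\gamma_Q=f_Q$ a.e. when $Q\in\mathcal P$. Together with $A_4$ and Jensen's inequality, this gives $\int\log(\gamma_Q/f_0)dP_0<0$ for every $Q\ne P_0$. By (15), $B_6$ and monotone convergence, there is an $r\in(0,1)$ for which the integrable function $\ell=\log\max(H_r,r)$ has $\int\ell\,dP_0<0$.

For large $n$, every $I_j$ has $0<P_0(I_j)<r$, by (4). Also, $x_j$ lies in the closure of $I_j$. Enlarging $I_j$ slightly and passing to the limit, we find

$$\sup_{P\in\mathcal P,\ d(P,Q)<r}\big(S_n(P)-S_n(P_0)\big)\le\operatorname{Av}\ell(x_j).$$

For every $c>0$, the sums $\sum_j\ell(x_j)$ and $\sum_{i\le n}\ell(\xi_i)$ differ by at most $mc+2\sum_{i\le n}(|\ell(\xi_i)|-c)^+$. Since $m=o(n)$, the ergodic theorem gives

$$\operatorname{Av}\ell(x_j)\to\int\ell\,dP_0<0\quad\text{a.s.}$$

For each $\varepsilon>0$, finitely many such balls cover the compact set $\{Q\in\overline{\mathcal P}:d(Q,P_0)\ge\varepsilon\}$. Hence (1) implies $d(\hat P_n,P_0)\to0$ a.s.

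It follows that $\hat P_n(J)\to P_0(J)$ for every interval $J$. Take $M$ so large that $C_M$ is nonempty. By (14) and dominated convergence over the components of $C_M^c$, we have $\hat P_n(C_M^c)\to P_0(C_M^c)$. Almost everywhere on $C_M$, we have $f_{\hat P_n}\le Mf_0$ and $\limsup f_{\hat P_n}\le\gamma_{P_0}=f_0$. Therefore

$$\limsup\int(f_{\hat P_n}-f_0)^+dx\le P_0(C_M^c).$$

Letting $M\to\infty$ proves (3). □

*Proof of Theorem 6.* We use the category method of Halmos (1956), and the following results from that book.

- The space $\mathcal T$ is a completely metrizable topological group.
- The ergodic transformations contain a dense $G_\delta$ subset of $\mathcal T$.
- Every nonempty open subset of $\mathcal T$ contains, for arbitrarily large $K=2^k$, a transformation that permutes the $K$ dyadic intervals of length $1/K$ cyclically by translations.

*Step 1: two laws for the spacings.* Put $\chi(t)=t\Psi'(t)$ where the derivative exists. Consider the laws ν with mean 1 that have two atoms $0<a<1<b$, both at points of differentiability. If $\int\chi\,d\nu$ had the same value κ for all of them, then

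$$(b-1)(\chi(a)-\kappa)+(1-a)(\chi(b)-\kappa)=0$$

for all such $a$ and $b$. Divide by $b$ and let $b\to\infty$. Since $\Psi'(b)\to0$, we get $\chi(a)=\kappa$, and then $\chi(b)=\kappa$. This would make $\Psi(t)-\kappa\log t$ constant, which is excluded.

Hence two such laws satisfy $\int\chi\,d\nu_1>\int\chi\,d\nu_2$. For a small $\theta>0$,

$$\Delta=\frac12\int\big[\Psi((1+\theta)y)-\Psi(y)\big]\nu_1(dy)+\frac12\int\big[\Psi((1-\theta)y)-\Psi(y)\big]\nu_2(dy)>0 .$$

By continuity we may move the atoms to rational points, keeping the means equal to 1 and $\Delta>0$. The weights are then rational too.

*Step 2: point sets with these spacings.* Let ν be one of the two laws, with weight λ at $a$. Choose positive integers $a',b',e$ such that $a'/b'=a/b$ and $\lambda e$ is an integer. Split each of $\lambda e$ residue classes modulo $e$ into $a'$ classes modulo $ea'$. Split each of the others into $b'$ classes modulo $eb'$. This partitions the integers into

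$$C=e\big(\lambda a'+(1-\lambda)b'\big)$$

progressions, which we number $0,\dots,C-1$. Their differences are $ea'=aC$ and $eb'=bC$. Those of the first kind have total density λ.

Let $J$ be a dyadic interval of length $1/K$. Let $r$ be a multiple of $ea'b'$, and put $n=Kr$. Cut $J$ into $Cr$ equal half-open cells, numbered $0,\dots,Cr-1$ from left to right. If $sr\le k<(s+1)r$ and $k$ belongs to progression number $v$, give cell $k$ the colour $v+s$ modulo $C$.

Each colour uses each progression for exactly one value of $s$. It therefore occupies exactly $r$ cells, which form $C$ equally spaced runs. The runs with step $a/n$ contain $\lambda r$ cells in total, and the remaining runs have step $b/n$.

For $0\le i<r$ and $\tau\in[0,1)$, let $\Phi_J(i,\tau)$ be the point at relative position $C\tau-\lfloor C\tau\rfloor$ in the $(i+1)$th cell of colour $\lfloor C\tau\rfloor$. Then $\Phi_J$ is a bijection onto $J$. It carries $n^{-1}$ times the product of counting measure and Lebesgue measure to Lebesgue measure.

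*Step 3: periodic transformations.* Let $T_0$ permute the dyadic intervals cyclically in the order $J_0,\dots,J_{K-1}$, where $K\ge2$. Construct $\Phi_{J_k}$ from $\nu_1$ if $J_k\subset[0,\frac12)$, and from $\nu_2$ otherwise, using a common $r$. Define $T_r\in\mathcal T$ by

$$T_r\Phi_{J_k}(i,\tau)=\Phi_{J_{k+1}}(i,\tau)\quad(k<K-1),\qquad T_r\Phi_{J_{K-1}}(i,\tau)=\Phi_{J_0}(i+1\bmod r,\ \tau).$$

Then $|T_r-T_0|\le1/K$ everywhere. Under $T_r$, a sample of size $n=Kr$ consists of all the points $\Phi_{J_k}(i,\tau)$ for a single uniformly distributed τ.

Fix an irrational τ and let $r\to\infty$. All simple spacings in $[0,1]$, multiplied by $n$, stay in a compact subset of $(0,\infty)$. The same is therefore true of all $y_j$ and $y_j(P_\theta)$. The number of runs is fixed, so all but $O(m_n)=o(n)$ of the intervals $I_j$ lie within a single run. For these intervals, $y_j$ equals the corresponding atom times $(n+1)/n$. By Step 2,

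$$S_n(P_\theta)-S_n(P_0)\to\Delta>0.$$

Hence, under $T_r$, the probability that $S_n(P_\theta)>S_n(P_0)$ tends to 1.

*Step 4: category.* Consider the event that $\xi_1,\dots,\xi_n$ are distinct points of $(0,1)$ and $S_n(P_\theta)>S_n(P_0)$. Let $O_l$ be the set of $T$ for which this event has probability greater than $1-1/l$ for some $n\ge l$.

The event is an open subset of $R^n$, and $(T,\dots,T^n)$ depends continuously on $T$ in measure. By the portmanteau theorem, $O_l$ is open. It is dense, by Step 3 and the approximation by cyclic permutations with large $K$. By Baire's theorem, the ergodic members of $\bigcap_lO_l$ contain a dense $G_\delta$ set.

An ergodic $T\in\mathcal T$ has almost no periodic points, so the sequence it generates satisfies $B_1$. This completes the proof. □
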